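# How Far PILOT Can Be Tuned: Tight Sample Complexity of Single-Timescale Variance-Reduced Descent-Ascent on Large Data Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

PILOT (Liu et al., 2024) solves nonconvex-strongly-concave sums of $M$ samples, such as those of policy evaluation, with $\mathcal O(M+\sqrt M\kappa^3/\epsilon)$ oracle calls, where $\kappa$ is the condition number. We determine, up to absolute constants, its complexity under the best choice of constant step sizes, batch size and refresh period. We assume that the samples are 1-smooth, that the initial gap and a weighted squared initial gradient are at most $\Delta$, and that $\kappa\ge100$, $\epsilon\le\Delta/(8\kappa^2)$ and $M\ge\kappa^3$ (less data suffices in most cases). We show that:

i) under PILOT's own stationarity metric the complexity is $\Theta(M+\sqrt M\kappa^{3/2}\Delta/\epsilon)$;

ii) it is $\Theta(M+\sqrt M\kappa\Delta/\epsilon)$ when every sample is concave in the dual variable;

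iii) under the conventional gradient-norm metric, both $\epsilon$-dependent terms fall by exactly a factor of order $\sqrt\kappa$.

The lower bounds hold for every iterate and every sequence of mini-batches. They are specific to PILOT, and the hard instances are general minimax problems rather than Bellman errors.

## 1 Introduction

Policy evaluation (PE) with a smooth function approximator can be written as a finite-sum minimax problem that is nonconvex in the primal variable and strongly concave in the dual variable (Wai et al., 2019). Liu et al. (2024) solve it with PILOT, which is simultaneous gradient descent-ascent (GDA) with constant step sizes and a recursive gradient estimator. They introduce a stationarity metric $\mathfrak M$ and prove the sample complexity $\mathcal O(M+\sqrt M\kappa^3/\epsilon)$.

No algorithm can improve the dependence on $M$ and $\epsilon$ over the general class (Peng et al., 2026a). This leaves the condition number, which in PE is large whenever the features are nearly dependent. The factor $\kappa^3$ could come from the analysis, the tuning, the metric or the algorithm itself. We therefore ask:

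> *What is the smallest power of $\kappa$ that any tuning of PILOT can achieve?*

We answer this for large data sets, under a bound on the initial gap and gradient (Assumption 3). Table 1 gives the answers and their ranges.

- **A lower bound for every tuning.** For any step sizes, batch size and refresh period, we construct an instance on which no iterate within the budget is stationary. This holds for all mini-batch sequences, so neither shuffling nor returning the best iterate helps.
- **A matching tuning.** The exponent $3$ improves to $3/2$. It improves to $1$ when every sample is concave in the dual variable, as PE samples are. For such samples our refresh period is about $\kappa$ times the batch size.
- **The price of the metric.** PILOT pays a factor $\sqrt\kappa$ more for $\mathfrak M$ than for the squared gradient norm $\mathfrak G$. A final proximal step removes this factor. Hence, for small $\epsilon$, every tuning of PILOT is suboptimal in $\kappa$ under its own metric.

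**Table 1:** Coefficient of $\Delta/\epsilon$ in the sample complexity. Our lower bounds also require $\kappa\ge100$ and $\epsilon\le\Delta/(8\kappa^2)$.

| Result | Samples | Metric | Coefficient | Range |
|---|---|---|---|---|
| PILOT (Liu et al., 2024) | general | $\mathfrak M$ | $\mathcal O(\sqrt M\kappa^3)$ | all $M$ |
| SREDA (Luo et al., 2020) | general | $\Vert\nabla J\Vert^2$ | $\mathcal O(\sqrt M\kappa^2)$ | $M\ge\kappa^2$ |
| Best-tuned PILOT (this paper) | general | $\mathfrak M$ | $\Theta(\sqrt M\kappa^{3/2})$ | $M\ge\kappa^3$ |
| Best-tuned PILOT (this paper) | concave | $\mathfrak M$ | $\Theta(\sqrt M\kappa)$ | $M\ge\kappa^2$ |
| Best-tuned PILOT (this paper) | general | $\mathfrak G$ | $\Theta(\sqrt M\kappa)$ | $M\ge\kappa^2$ |
| Best-tuned PILOT (this paper) | concave | $\mathfrak G$ | $\Theta(\sqrt{M\kappa})$ | $M\ge\kappa$ |

## 2 Related Work

**1) Variance-Reduced Descent-Ascent:** PILOT uses the SARAH/SPIDER estimator (Nguyen et al., 2017; Fang et al., 2018). SREDA (Luo et al., 2020) adds a dual warm start and an inner loop. The closest upper bound is for SPIDER-GDA (Chen et al., 2022), which is essentially the same recursion and has a $\sqrt M\kappa^2$ dependence under a Polyak–Łojasiewicz (PL) condition. We know of no earlier matching lower bound for this recursion.

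**2) Bounds over General Algorithms:** Zhang et al. (2021) prove an $\Omega(M+\sqrt{M\kappa}\Delta/\epsilon)$ lower bound for linear-span methods under averaged smoothness when $\kappa=\Omega(M)$. They also give an $\widetilde{\mathcal O}((M+M^{3/4}\sqrt\kappa)\Delta/\epsilon)$ Catalyst method. Zhou (2026) and Peng et al. (2026b) have since sharpened this theory. Such bounds cannot yield our results for $\mathfrak M$, because another method beats those rates (Section 5).

**3) Algorithm-Specific Bounds and Techniques:** Li et al. (2022) show that a step-size ratio of order $\kappa$ is necessary and sufficient for local convergence of GDA. We exclude smaller ratios with a quadratic of the same kind as theirs. Ha (2026) shows that plain stochastic GDA is suboptimal on nonconvex-PL games.

Prescribing the iterates and then interpolating a function goes back at least to Cartis et al. (2010). Drori & Shamir (2020) place the noise of each SGD step in a new direction, and we use this idea too. To keep our samples concave, we use the interpolation theorem of Taylor et al. (2017). Our upper bound combines the objective with a weighted squared gradient, a device from continuous-time dynamics (Brayton & Moser, 1964; Feijer & Paganini, 2010). The proximal conversion between stationarity notions follows Yang et al. (2022).

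## 3 Preliminaries and Problem Statement

**1) The Primal-Dual Problem:** Write $z=(\theta,\omega)$, with both variables unconstrained and of arbitrary finite dimension. Let
$$\mathcal L=\frac1M\sum_{i=1}^M\mathcal L_i,\qquad J(\theta)=\max_\omega\mathcal L(\theta,\omega),\qquad\omega^*(\theta)=\arg\max_\omega\mathcal L(\theta,\omega).$$
For the mean-squared projected Bellman error, $\mathcal L_i=\delta_i(\theta)\,\omega^\top g_i(\theta)-\frac12(\omega^\top g_i(\theta))^2$. Here $\delta_i$ is the temporal difference and $g_i$ is the gradient of the approximate value. Each such sample is concave in $\omega$.

**2) Convergence Metrics:** The metric of Liu et al. and the conventional metric are, respectively,
$$\mathfrak M(z)=\|\nabla J(\theta)\|^2+2\|\omega-\omega^*(\theta)\|^2,\qquad\mathfrak G(z)=\|\nabla\mathcal L(z)\|^2.$$

**3) Sample Complexity:** One call evaluates one sample and its gradient at one point.

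**Definition 1.** The *sample complexity of PILOT* on a class is the least number of calls with which some tuning and horizon $K$ guarantee $\frac1K\sum_{k<K}\mathbb E[\text{metric}(z^k)]\le\epsilon$ on every instance of the class.

## 4 The Sample Complexity of PILOT

**1) Algorithm Description:** A *tuning* consists of step sizes $\alpha,\beta>0$ and positive integers $q,b$. If $q$ divides $k$, then $k$ is a *refresh* and $G^k=\nabla\mathcal L(z^k)$, at a cost of $M$ calls. Otherwise PILOT draws a batch $\mathcal N_k$ of $b$ independent uniform indices and, with $2b$ calls, sets
$$G^k=G^{k-1}+\frac1b\sum_{i\in\mathcal N_k}\big(\nabla\mathcal L_i(z^k)-\nabla\mathcal L_i(z^{k-1})\big).\tag{1}$$
It then updates $\theta^{k+1}=\theta^k-\beta G^k_\theta$ and $\omega^{k+1}=\omega^k+\alpha G^k_\omega$. The iterate $z^k$ is *reached with $N$ calls* if $G^0,\dots,G^{k-1}$ cost at most $N$ calls in total.

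**2) Assumptions:** We normalize the smoothness constant to one, put $\mu=1/\kappa$, and define
$$R_p(z)=\|\nabla_\theta\mathcal L(z)\|^2+p\kappa\|\nabla_\omega\mathcal L(z)\|^2.$$

**Assumption 1.** $\mathcal L(\theta,\cdot)$ is $\mu$-strongly concave for every $\theta$.

**Assumption 2.** Every $\mathcal L_i$ is 1-smooth, meaning that its gradient is 1-Lipschitz in the Euclidean norm.

**Assumption 3.** $J(\theta^0)-\inf J\le\Delta$ and $R_\kappa(z^0)\le\Delta$.

**Assumption 4** (optional)**.** Every $\mathcal L_i(\theta,\cdot)$ is concave.

Assumptions 1 and 2 are those of Liu et al., up to a factor $\sqrt2$ in the smoothness constant. Their bound depends on the initial gap and on $\|\omega^0-\omega^*(\theta^0)\|^2$. Assumption 3 bounds both by $\Delta$, so our lower bound applies in their setting. Our upper bound uses the full Assumption 3, which can be enforced at a cost independent of $\epsilon$ (Section 5).

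We treat the four cases of Table 1 together:

- Set $h=\kappa$ for the *general class* (Assumptions 1–3) and $h=1$ for the *concave class* (Assumptions 1–4).
- Set $p=\kappa$ for the metric $\mathfrak M$ and $p=1$ for the metric $\mathfrak G$.
- Put $Z=hp\kappa$.

**3) Lower Bound:**

**Theorem 1.** Fix either class and either metric. Let $\kappa\ge100$, $M\ge Z$, $0<\epsilon\le\Delta/(8\kappa^2)$ and
$$N\le10^{-8}\big(M+\sqrt{MZ}\,\Delta/\epsilon\big).$$
For every tuning there is an instance of the class such that, for every sequence of mini-batches, every iterate reached with $N$ calls has metric greater than $\epsilon$.

The instance has three parts. A *driver* slides down a ramp, and its dual coordinate moves about $\sqrt\kappa$ times as fast as its primal coordinate. This motion feeds estimation error into a weakly curved *receiver*, which turns an error $e$ into a dual displacement of order $\kappa e$. In the general class the error is generated by the fast coordinate, and in the concave class by the slow one. Since a refresh erases the error, a *clock* supplies a large gradient just until the error has built up again.

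**4) Convergence Performance:**

**Theorem 2.** Fix either class and either metric, and let $\kappa\ge1$ and $M\ge Z$. Choose
$$\alpha=\frac1{10},\qquad\beta=\frac1{200\kappa\sqrt p},\qquad q=\Big\lceil\frac{\sqrt{M/Z}}\beta\Big\rceil,\qquad b=\Big\lceil\frac{hq}\kappa\Big\rceil.\tag{2}$$
The metric is at most $4R_p$, and for every positive multiple $K$ of $q$,
$$\frac1K\sum_{k<K}\mathbb E[R_p(z^k)]\le\frac{108\Delta}{\beta K}.$$
In particular, $\mathcal O(M+\sqrt{MZ}\,\Delta/\epsilon)$ calls make the averaged expected metric at most $\epsilon$.

Together the two theorems give the last four rows of Table 1.

**Corollary 1.** If $\kappa\ge100$, $M\ge Z$ and $\epsilon\le\Delta/(8\kappa^2)$, the sample complexity of PILOT is $\Theta(M+\sqrt{MZ}\,\Delta/\epsilon)$, with absolute constants.

**Remark 1.** The map $\omega^*$ is only $\kappa$-Lipschitz, which suggests that squared dual steps may be $\kappa^2$ times the squared primal steps. Lemma 4 shows that over a whole run the ratio is $\mathcal O(\kappa)$, apart from an initial term. The driver attains this ratio.

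**Remark 2.** The instance in Theorem 1 depends on the tuning, and its dimension grows with $M$ and $N$. The theorem does not cover averages of iterates or varying step sizes.

## 5 PILOT with Proximal Steps

By a *proximal step* from $\bar z$ we mean an approximate solution of the saddle problem for $\mathcal L(\theta,\omega)+\|\theta-\bar\theta\|^2$. Appendix D computes one with $\mathcal O(M\kappa^2\log(2\kappa))$ calls.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold, $J(\theta^0)-\inf J\le\Delta$, and $\|\omega^0-\omega^*(\theta^0)\|^2\le\Delta$.

(a) One proximal step yields a point satisfying Assumption 3 with $10\Delta$ in place of $\Delta$.

(b) Let $M\ge h\kappa$, where $h=1$ under Assumption 4 and $h=\kappa$ otherwise. Run PILOT from that point with tuning (2) for $p=1$, and take a proximal step from a uniformly chosen iterate. This achieves $\mathbb E[\mathfrak M]\le\epsilon$ with
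$$\mathcal O\big(M\kappa^2\log(2\kappa)+\sqrt{Mh\kappa}\,\Delta/\epsilon\big)$$
calls.

In the range of Corollary 1, and as $\epsilon\to0$, part (b) beats every tuning of PILOT by a factor of order $\sqrt\kappa$. We include it to show that the obstruction lies in the algorithm, and claim no novelty for its rate on general samples.

## 6 Conclusion

For large data sets and under Assumption 3, the exponent of $\kappa$ in PILOT's sample complexity can be lowered from $3$ to $3/2$, and no further. Concavity of the samples saves exactly $1/2$ in the exponent, and so does the conventional metric. We have not determined the complexity for $M<Z$, or on the narrower class of actual Bellman errors.

# Supplementary Material

## A Supporting Lemmas

We use the following standard facts. Under Assumptions 1 and 2, $\omega^*$ is $\kappa$-Lipschitz and $\nabla J(\theta)=\nabla_\theta\mathcal L(\theta,\omega^*(\theta))$ is $2\kappa$-Lipschitz (Lin et al., 2020, Lemma 4.3; Liu et al., 2024, Lemmas 1–3). Strong concavity gives
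$$\|\omega-\omega^*(\theta)\|\le\kappa\|\nabla_\omega\mathcal L(z)\|,\qquad J(\theta)-\mathcal L(z)\le\tfrac\kappa2\|\nabla_\omega\mathcal L(z)\|^2.\tag{3}$$
Also, $f$ is $L$-smooth whenever $f+\frac L2\|\cdot\|^2$ is convex and $f-\frac L2\|\cdot\|^2$ is concave.

**Lemma 1** (Taylor et al., 2017)**.** Given finitely many triples $(w_j,F_j,g_j)$, there is an $L$-smooth convex function $F$ with $F(w_j)=F_j$ and $\nabla F(w_j)=g_j$ if and only if
$$F_l-F_j-\langle g_j,w_l-w_j\rangle\ge\frac1{2L}\|g_l-g_j\|^2\quad\text{for all }j,l.$$

**Lemma 2.** Under Assumptions 1 and 2, for any $z,z'$ there are symmetric matrices
$$H_i=\begin{pmatrix}A_i&B_i\\B_i^\top&-D_i\end{pmatrix},\qquad\|H_i\|\le1,$$
with $\nabla\mathcal L_i(z')-\nabla\mathcal L_i(z)=H_i(z'-z)$ and $D:=\frac1M\sum_iD_i\succeq\mu I$. Under Assumption 4 we may also take $D_i\succeq0$.

*Proof.* Mollify all samples with the same kernel, which preserves smoothness and the concavity assumptions. Average their Hessians over the segment from $z$ to $z'$, and take a convergent subsequence as the kernel shrinks. ∎

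For the rest of this section, use the tuning (2). It satisfies
$$q\beta\ge1,\qquad h/b\le\kappa/q\le\kappa\beta\le1/200.\tag{4}$$
Apply Lemma 2 to $z^k,z^{k+1}$, write $(\zeta_\theta,\zeta_\omega)=z^{k+1}-z^k$, and put
$$X_k=\|\zeta_\theta\|^2,\qquad Y_k=\|\zeta_\omega\|^2,\qquad S_k=X_k+\zeta_\omega^\top D\zeta_\omega.$$
Then $X_k\le S_k$ and $X_k+Y_k\le\kappa S_k$. Define $\|G\|_*^2=\beta\|G_\theta\|^2+\alpha\|G_\omega\|^2$. Since $\kappa/\alpha\le1/\beta$,
$$\|G^k\|_*^2=X_k/\beta+Y_k/\alpha\le S_k/\beta.\tag{5}$$

Let $\widetilde G^{k+1}$ be the estimator that (1) produces. At a refresh, define it with a fictitious independent batch. Thus
$$\widetilde G^{k+1}=G^k+d^k+\xi^k,\qquad d^k=\nabla\mathcal L(z^{k+1})-\nabla\mathcal L(z^k),$$
where $\mathbb E_k\xi^k=0$ and $\mathbb E_k$ averages over the new batch only.

**Lemma 3.** We have $\mathbb E_k\|\xi^k_\theta\|^2\le\kappa S_k/b$, $\ \mathbb E_k\|\xi^k_\omega\|^2\le2hS_k/b$, and $\mathbb E_k\|\xi^k\|_*^2\le S_k/800$. Moreover,
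$$\mathbb E_k\|\widetilde G^{k+1}\|_*^2\le\|G^k\|_*^2+4X_k-\tfrac32S_k.\tag{6}$$

*Proof.* The inequality $\|H_i\zeta\|^2\le\kappa S_k$ gives the first bound, and the second when $h=\kappa$. Under Assumption 4 we have $D_i^2\preceq D_i$, so
$$\|B_i^\top\zeta_\theta-D_i\zeta_\omega\|^2\le2X_k+2\zeta_\omega^\top D_i\zeta_\omega.$$
Averaging over $i$ gives the second bound for $h=1$. The third follows from $(\beta\kappa+2\alpha h)/b\le h/(4b)\le1/800$.

In both classes $D^2\preceq D$, so $\|d^k_\omega\|^2\le2S_k$. Hence $\|d^k\|_*^2\le(\beta\kappa+2\alpha)S_k\le S_k/4$. With $A$ the mean of the $A_i$, the off-diagonal blocks cancel in
$$\langle G^k,d^k\rangle_*=-\zeta_\theta^\top d^k_\theta+\zeta_\omega^\top d^k_\omega=-\zeta_\theta^\top A\zeta_\theta-\zeta_\omega^\top D\zeta_\omega\le2X_k-S_k.$$
Expanding the square gives (6). ∎

**Lemma 4.** Let $K$ be a multiple of $q$. Put $\mathsf X=\sum_{k<K}\mathbb EX_k$, $\ \mathsf S=\sum_{k<K}\mathbb ES_k$, and $E_k=\mathbb E\|\nabla\mathcal L(z^k)\|_*^2$. Then
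$$E_K+\mathsf S\le E_0+4\mathsf X.$$

*Proof.* Consider one period $n\le k<n+q$, where $n$ is a refresh. Let $\bar X,\bar S$ be the expected sums over it, and write $\widetilde G=\widetilde G^{n+q}$. Summing (6) gives
$$\mathbb E\|\widetilde G\|_*^2\le E_n+4\bar X-\tfrac32\bar S.\tag{7}$$
Summing (6) from any $k$ in the period instead, and using (5), gives $\mathbb E\|\widetilde G\|_*^2\le\mathbb ES_k/\beta+4\bar S$. Averaging over $k$ and using $q\beta\ge1$, we get $\mathbb E\|\widetilde G\|_*^2\le5\bar S$.

The difference $\widetilde G-\nabla\mathcal L(z^{n+q})$ is the sum of the martingale differences $\xi^k$ over the period. Its expected squared $*$-norm is therefore at most $\bar S/800$. By Cauchy–Schwarz,
$$E_{n+q}\le\mathbb E\|\widetilde G\|_*^2+\Big(2\sqrt{\tfrac5{800}}+\tfrac1{800}\Big)\bar S\le\mathbb E\|\widetilde G\|_*^2+\tfrac12\bar S.$$
Combine this with (7) and sum over the periods. ∎

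## B Proof of Theorem 1

**Step 1: Tunings that do not converge.** When all samples are equal, PILOT is exact GDA.

Suppose that $\alpha\ge2$ or $N<M$. Take $\mathcal L_i=-\omega^2/2$ and $\omega^0=2\sqrt\epsilon$. Every iterate reached has $|\omega^k|\ge2\sqrt\epsilon$, so both metrics exceed $\epsilon$. Also $J=0$ and $R_\kappa(z^0)=4\kappa^2\epsilon\le\Delta$.

Suppose that $\alpha/\beta\le\kappa-1$. Take $\mathcal L_i=-\frac\mu2(\omega-a_0\theta)^2$ with $a_0^2=\alpha/\beta$. This is 1-smooth, has $J=0$, and GDA leaves $\omega-a_0\theta$ unchanged. Start with $\omega-a_0\theta=2\kappa\sqrt\epsilon$. Both metrics then stay above $\epsilon$, and $R_\kappa(z^0)=4\epsilon(a_0^2+\kappa^2)\le\Delta$.

We may now assume
$$\alpha<2,\qquad\beta<\frac\alpha{\kappa-1}<1,\qquad M\le N\le2\cdot10^{-8}\sqrt{MZ}\,\Delta/\epsilon.\tag{8}$$
Let $z^K$ be the last iterate reached with $N$ calls. The index $K$ does not depend on the instance or on the batches.

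**Step 2: Short runs.** Suppose that $K\beta\epsilon\le\Delta/10$. Take $\mathcal L_i=T_0(\theta)-\omega^2/2$ and $z^0=0$. Let $T_0'=-2\sqrt\epsilon$ up to $\theta=2K\beta\sqrt\epsilon$, after which it rises with slope one to zero and stays there. Both metrics equal $4\epsilon$ for all $k\le K$. The gap is $4K\beta\epsilon+2\epsilon\le\Delta$, and $R_\kappa(z^0)=4\epsilon$.

From now on, $K\beta\epsilon>\Delta/10$. This forces $b\le M/2$. Otherwise every iteration would cost at least $M$ calls, giving $K\le N/M\le\Delta/(10\epsilon)$. Consequently every iteration costs at least $2b$ calls, and $2bK\le N$. Define
$$a=\frac{\sqrt\kappa}{10},\qquad\lambda=\mu(\alpha-\beta a^2),\qquad\ell=\sqrt{\frac{\beta\Delta}{10K}},\qquad m=2\Big\lceil\frac{4\sqrt{M/Z}}\beta\Big\rceil.$$
These satisfy
$$\beta a^2\le\frac\alpha{99},\qquad\frac\beta4\le\frac\alpha{2\kappa}\le\lambda\le\frac\alpha\kappa,\qquad\ell^2<\beta^2\epsilon,\qquad\frac{\ell^2}b\ge\frac{\beta\Delta}{5N},\qquad8\le\frac{m\beta}{\sqrt{M/Z}}\le10.\tag{9}$$

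The variables are $\theta=(t,x,u)$ and $\omega=(y,v)$. Here $t,x,y$ are scalars, and $u,v$ each consist of $K$ blocks in $\mathbb R^M$, numbered $1,\dots,K$. All samples share the function
$$\mathcal L_0=\underbrace{T(t)}_{\text{clock}}+\underbrace{\phi(x)-\tfrac\mu2(y-ax)^2}_{\text{driver}}-\underbrace{\tfrac\mu2\|v-au\|^2}_{\text{receiver}}.$$

**Step 3: The clock.** Call $k\in\{0,\dots,K\}$ *covered* if $k\bmod q<m$. The covered set $\mathcal C$ is a union of at most $N/M+1\le2N/M$ intervals, each containing at most $m$ integers. Put
$$c_k=2\sqrt\epsilon\,(1+\beta)^{-\operatorname{dist}(k,\mathcal C)},\qquad t_0=0,\qquad t_{k+1}=t_k+\beta c_k.$$
Let $T'$ interpolate the values $T'(t_k)=-c_k$, $0\le k\le K$, linearly. It is constant to the left of $t_0$. To the right of $t_K$ it rises with slope one to zero and stays there.

Since $|c_{k+1}-c_k|\le\beta c_k$, the function $T$ is 1-smooth. Gradient descent with step $\beta$ visits the points $t_k$. A geometric sum gives $\sum_kc_k^2\le4\epsilon\frac{2N}M(m+2/\beta)$, so
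$$T(0)-\inf T\le2\beta\sum_kc_k^2+2\epsilon\le\frac{192\,\epsilon N}{\sqrt{MZ}}+2\epsilon\le\frac\Delta2.\tag{10}$$

**Step 4: The driver.** Let $\nu=\ell(1/\beta-a^2/\alpha)\in(0,\ell/\beta]$. Set $\phi'=-\nu$ on $(-\infty,K\ell]$, after which $\phi'$ rises with slope $1/4$ to zero and stays there. At
$$x_k=k\ell,\qquad y_k=ax_k-\kappa a\ell/\alpha\qquad(0\le k\le K),$$
the driver has gradient $(-\ell/\beta,\ a\ell/\alpha)$. Hence GDA visits exactly these points. Also
$$\phi(0)-\inf\phi=\nu K\ell+2\nu^2\le\Delta/10+2\epsilon\le\Delta/2.\tag{11}$$

In the concave class let $s$ denote the coordinate $x$, and in the general class let it denote $y$. Its values $s_k$ advance by $20\delta$ per iteration, where $\delta=\ell/20$ or $\delta=a\ell/20$, respectively. In both cases
$$\delta^2\ge h\ell^2/40000.\tag{12}$$

**Step 5: Prescribed paths of the receiver.** Let $\pi_i\in\mathbb R^M$ be the $i$-th unit vector minus $\mathbf 1/M$. Then $\sum_i\pi_i=0$ and $\|\pi_i\|\le1$.

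Fix any sequence of batches. Let $\bar\pi_j$ be the average of $\pi_i$ over $\mathcal N_j$. If index $i$ occurs $n_i$ times in that batch, then
$$\|\bar\pi_j\|^2=\sum_i\frac{n_i^2}{b^2}-\frac1M\ge\frac1b-\frac1M\ge\frac1{2b}.\tag{13}$$
Define $e^k$ blockwise. Set $e^k_j=\delta\bar\pi_j$ if $j\le k$ and there is no refresh in $[j,k]$, and set $e^k_j=0$ otherwise. Starting from $u^0=v^0=0$, prescribe
$$r^k=v^k-au^k,\qquad u^{k+1}=u^k-\beta\mu a\,r^k,\qquad v^{k+1}=v^k+\alpha(e^k-\mu r^k).\tag{14}$$
It follows that
$$r^{k+1}=(1-\lambda)r^k+\alpha e^k.\tag{15}$$
Thus $\|r_j^k\|\le\alpha\delta/\lambda\le2\kappa\delta$. Block $j$ of $u^k$ and $v^k$ vanishes for $k\le j$, so (8), (9) and (14) give
$$\|v^k_j\|\le6\delta(k-j)_+,\qquad\|au^k_j\|\le6\delta(k-j)_+.\tag{16}$$
Let $\Omega$ be the set of all points $(s_k,v^k)$ and $(s_k,au^k)$, over all $k\le K$ and all batch sequences. This set is finite.

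**Step 6: Interpolation.** Let $P_{k,i}$ be the vector with $\delta\pi_i$ in blocks $1,\dots,k$ and zero elsewhere. We claim that there are $\frac15$-smooth functions $\psi_i(s,v)$ such that $\psi_i-s^2/20$ is jointly concave and
$$\nabla\psi_i(s_k,w)=(0,P_{k,i})\qquad\text{for all }(s_k,w)\in\Omega.\tag{17}$$

At $(s_k,w)\in\Omega$, prescribe for a function $F_i$ the value $s_k^2/20-\langle P_{K,i},w\rangle$ and the gradient $(s_k/10,-P_{k,i})$. Take a second point $(s_l,w')\in\Omega$, and put $n=|l-k|$. By (16), $w_j=0$ for $j>k$. The left side of the condition in Lemma 1 is therefore
$$\frac{(s_l-s_k)^2}{20}-\delta\sum_{j>k}\langle\pi_i,w'_j\rangle\ \ge\ 20n^2\delta^2-6\delta^2\sum_{k<j<l}(l-j)\ \ge\ 17n^2\delta^2.$$
For $L=1/5$, the right side is at most $\frac52(4n^2\delta^2+n\delta^2)\le\frac{25}2n^2\delta^2$. So a $\frac15$-smooth convex interpolant $F_i$ exists, and $\psi_i=s^2/20-F_i$ has the claimed properties.

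The mean $\bar\psi=\frac1M\sum_i\psi_i$ has zero gradient on $\Omega$, because $\sum_i\pi_i=0$.

**Step 7: The samples.** For the general class, set
$$\mathcal L_i=\mathcal L_0+\psi_i(y,v)-\bar\psi(y,v).$$
The mean is $\mathcal L_0$, which satisfies Assumption 1.

For the concave class, set
$$\mathcal L_i=\mathcal L_0+\psi_i(x,v)-Q(x,u),\qquad Q(x,u)=\max_v\Big\{\bar\psi(x,v)-\tfrac\mu2\|v-au\|^2\Big\}.$$
Every such sample is $\mu$-strongly concave in $(y,v)$. The function $Q-x^2/20$ is concave, being a partial maximum of a jointly concave function. The function $Q+\frac1{10}\|(x,u)\|^2$ is convex, being a maximum of convex functions. Hence $Q$ is $\frac15$-smooth. Since $(x_k,au^k)\in\Omega$, the maximizer defining $Q(x_k,u^k)$ is $au^k$, and so $\nabla Q(x_k,u^k)=0$.

In both classes the clock acts on a separate coordinate. The remaining terms have total smoothness constant at most
$$\tfrac14+\mu(1+a^2)+\tfrac25<1,$$
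so Assumption 2 holds.

In both classes $J=T(t)+\phi(x)$. At every prescribed point $z^k=(t_k,x_k,u^k,y_k,v^k)$,
$$\omega^*(\theta^k)=(ax_k,au^k),\qquad\nabla\mathcal L_i(z^k)=\nabla\mathcal L_0(z^k)+P_{k,i},\tag{18}$$
where $P_{k,i}$ occupies the $v$-coordinates. The initial gap is at most $\Delta$ by (10) and (11). By (8) and (9),
$$R_\kappa(z^0)=4\epsilon+\frac{\ell^2}{\beta^2}+\frac{\kappa^2a^2\ell^2}{\alpha^2}\le(5+\kappa)\epsilon\le\Delta.$$
So Assumption 3 holds as well.

**Step 8: No iterate is stationary.** We first check by induction that PILOT follows the prescribed path. By (1) and (18), the error $G^k-\nabla\mathcal L_0(z^k)$ is zero at a refresh. At any other iteration it gains $\delta\bar\pi_k$ in block $k$ of the $v$-coordinates. It therefore equals $e^k$, and the next iterate is the one given by Steps 3–5.

If $k$ is covered, both metrics are at least $T'(t_k)^2=4\epsilon$.

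Now let $k$ be uncovered. There are $m/2$ blocks $j$ with $m/2\le k-j\le m-1$, and for each of them $[j,k]$ contains no refresh. By (15),
$$r_j^k=\frac\alpha\lambda\big(1-(1-\lambda)^{k-j}\big)\,\delta\bar\pi_j.$$
By (9), $\alpha/\lambda\ge\kappa$ and $\lambda(k-j)\ge1$, so $\|r^k_j\|\ge\kappa\delta\|\bar\pi_j\|/2$. With (13) this gives
$$\|r^k\|^2\ge\frac{m\kappa^2\delta^2}{16b}.$$
By (18), $\mathfrak M(z^k)\ge2\|r^k\|^2$, and $\mathfrak G(z^k)\ge\|\nabla_u\mathcal L(z^k)\|^2=\|r^k\|^2/(100\kappa)$. Using (12), (9) and (8), the chosen metric is at least
$$\frac p{100\kappa}\|r^k\|^2\ \ge\ \frac{Zm\ell^2}{6.4\cdot10^7\,b}\ \ge\ \frac{\sqrt{MZ}\,\Delta}{4\cdot10^7\,N}\ >\ \epsilon.\qquad∎$$

## C Proof of Theorem 2

We use the notation of Appendix A. Let $e^k=G^k-\nabla\mathcal L(z^k)$. This is the sum of the martingale differences $\xi^j$ since the last refresh. Lemma 3 and $q/b\le\kappa/h$ give
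$$\sum_{k<K}\mathbb E\|e^k_\theta\|^2\le\kappa^2\mathsf S,\qquad\sum_{k<K}\mathbb E\|e^k_\omega\|^2\le2\kappa\mathsf S.\tag{19}$$
By smoothness,
$$\mathcal L(z^{k+1})-\mathcal L(z^k)\le-\frac{X_k}\beta+\frac{Y_k}\alpha-\langle e^k,z^{k+1}-z^k\rangle+\frac{X_k+Y_k}2.$$
Sum over $k$, take expectations, and apply Cauchy–Schwarz separately to the primal and dual parts of the inner product. With (19),
$$\frac{\mathsf X}\beta\le\mathcal L(z^0)-\mathbb E\mathcal L(z^K)+\big(10+1+\sqrt2+\tfrac12\big)\kappa\mathsf S.$$
We have $\mathcal L(z^0)\le J(\theta^0)$, and (3) gives $\mathbb E\mathcal L(z^K)\ge\inf J-5\kappa E_K$. By Lemma 4,
$$\frac{\mathsf X}\beta\le\Delta+13\kappa(\mathsf S+E_K)\le\Delta+13\kappa(E_0+4\mathsf X).$$
Assumption 3 gives $E_0\le\max\{\beta,\alpha/\kappa^2\}\Delta\le20\beta\Delta$. Since $\kappa\beta\le1/200$, we obtain $0.74\,\mathsf X\le2.3\,\beta\Delta$. Hence $\mathsf X\le4\beta\Delta$, and Lemma 4 gives $\mathsf S\le36\beta\Delta$.

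Writing $\nabla\mathcal L(z^k)=G^k-e^k$ and using (19) again,
$$\sum_{k<K}\mathbb ER_p(z^k)\le\Big(\frac2{\beta^2}+2\kappa^2+p\kappa\,(200\kappa+4\kappa)\Big)\mathsf S\le\frac{3\mathsf S}{\beta^2}\le\frac{108\Delta}\beta.$$

Clearly $\mathfrak G\le R_1$. Also $\|\nabla J\|\le\|\nabla_\theta\mathcal L\|+\|\omega-\omega^*\|$, so (3) gives $\mathfrak M\le4R_\kappa$.

Finally, $bq=\mathcal O\big(hM/(\kappa Z\beta^2)\big)=\mathcal O(M)$, so one period costs $\mathcal O(M)$ calls. It suffices to run
$$\Big\lceil\frac{432\Delta}{q\beta\epsilon}\Big\rceil\le1+432\sqrt{\frac ZM}\,\frac\Delta\epsilon$$
periods. ∎

## D Proof of Theorem 3

Given $\bar z$, let $\Phi(z)=\big(\nabla_\theta\mathcal L(z)+2(\theta-\bar\theta),\,-\nabla_\omega\mathcal L(z)\big)$. This map is 3-Lipschitz, and Lemma 2 gives
$$\langle\Phi(z)-\Phi(z'),z-z'\rangle\ge\|\theta-\theta'\|^2+\mu\|\omega-\omega'\|^2.\tag{20}$$
Therefore $z\mapsto z-\frac\mu9\Phi(z)$ contracts squared distances by the factor $1-\mu^2/9$. Let $\hat z$ be its fixed point. Starting from $\bar z$, after $\mathcal O(\kappa^2\log(2\kappa))$ full-gradient iterations we reach a point $z^+$ with
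$$\|z^+-\hat z\|\le\frac{\|\bar z-\hat z\|}{3\kappa^2}.$$
This is the proximal step.

We have $\nabla\mathcal L(\hat z)=(2(\bar\theta-\hat\theta),0)$. Suppose that $\|\bar\theta-\hat\theta\|\le\rho$ and $\|\bar z-\hat z\|\le3\kappa\rho$. Then $\|z^+-\hat z\|\le\rho/\kappa$, and smoothness gives
$$R_\kappa(z^+)\le(3\rho)^2+\rho^2=10\rho^2.\tag{21}$$

(a) Take $\bar z=z^0$. The point $\hat\theta$ minimizes the convex function $J+\|\cdot-\theta^0\|^2$. Hence $J(\hat\theta)\le J(\theta^0)$ and $\|\hat\theta-\theta^0\|^2\le\Delta$. Since $\hat\omega=\omega^*(\hat\theta)$ and $\omega^*$ is $\kappa$-Lipschitz, $\|z^0-\hat z\|\le3\kappa\sqrt\Delta$. So (21) holds with $\rho=\sqrt\Delta$. Smoothness of $J$ gives $J(\theta^+)\le J(\hat\theta)+3\Delta/\kappa$, so the new gap is at most $4\Delta$.

(b) Let $\bar z$ be the chosen iterate. By (20) and Cauchy–Schwarz,
$$\|\bar\theta-\hat\theta\|^2+\mu\|\bar\omega-\hat\omega\|^2\le R_1(\bar z).$$
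So (21) holds with $\rho^2=R_1(\bar z)$, and $\mathfrak M(z^+)\le40R_1(\bar z)$. By Theorem 2 with $p=1$, we reach $\mathbb ER_1(\bar z)\le\epsilon/40$ with $\mathcal O(M+\sqrt{Mh\kappa}\,\Delta/\epsilon)$ calls. Adding the cost of the two proximal steps gives the stated bound. ∎
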